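# Limited angle Radon transform in every dimension: Closed-form singular values and rigidity of quadric cones

Claude

*Autonomous unpublished manuscript*

The singular value decomposition of the limited angle Radon transform is known in the plane, in terms of the eigenvalues of certain Toeplitz matrices. In this paper, we obtain it in closed form in every dimension, whenever the observed directions fill a quadric cone. Each squared singular value is an explicit constant times the probability that an explicit signed sum of independent gamma variables is positive. The same construction diagonalizes the X-ray transform with a missing cone, as well as circular and elliptic tomosynthesis. Conversely, we prove that among all measurable sets of directions, only quadric cones admit a complete system of commuting differential operators, of whatever order. We also give two-sided bounds for the individual singular values and the exact minimax constant in white noise.

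*Keywords:* Radon transform, limited angle problem, singular value decomposition, Stieltjes polynomials, minimax estimation

*MSC2020 Classification:* 44A12, 33C50, 62G20

## 1. Introduction

When a function is observed through integrals in a restricted set of directions, the singular value decomposition (SVD) tells us which features can be recovered, and at which noise level each of them is lost.

Let $B$ and $S$ be the unit ball and sphere of $\mathbb R^d$, $d\ge2$, and let $\mathrm Rf(\theta,s)$ be the integral of $f$ over $\{x\in B:x\cdot\theta=s\}$. For $\gamma>0$ put
$$\omega(x)=(1-|x|^2)^{\gamma-1},\qquad \nu=\gamma+d/2-1,\qquad \omega_1(s)=\mathrm R\omega(\theta,s)\propto(1-s^2)^{\nu-1/2}.$$
Given an even integrable weight $\lambda\ge0$ on $S$, we study
$$\mathrm R:\ L_2\Big(B;\frac{dx}{\omega(x)}\Big)\longrightarrow L_2\Big(S\times[-1,1];\frac{\lambda(\theta)\,d\theta\,ds}{2\,\omega_1(s)}\Big).\tag{1}$$
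This operator is bounded by the Cauchy–Schwarz inequality. The basic limited angle problem is $\gamma=1$, $\lambda=\mathbf 1_\Omega$.

For complete data the SVD is classical, see Davison (1981), and Maass (1987) for line integrals. For a limited angle in the plane, Davison (1983) and Louis (1986) reduced it to the Toeplitz matrices of Slepian (1978). Hohmann and Holzmann (2016) extended this reduction to general $\lambda$ and $\gamma$ and built a minimax theory on it. They end by noting that the analytic form of the SVD in higher dimensions appears to be unknown. We determine it for $\Omega=\{q>0\}$, where $q$ is any indefinite quadratic form.

### Statistical models

Quadric cones arise in several observation schemes.

1. *Random coefficient regression.* Let $Y=\beta\cdot(1,W)$ with $\beta$ independent of $W$. After normalization, the conditional density of $Y$ is the Radon transform of the density of $\beta$. If $W$ ranges over an ellipsoid, the directions fill a quadric cone. Logarithmic rates for bounded regressors are given by Gaillac and Gautier (2022) and Cholaquidis (2026).

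2. *The missing cone.* In three-dimensional microscopy, the Fourier transform of the object is often accessible only outside a circular cone.

3. *Tomosynthesis and conical tilting.* Here one measures line integrals whose directions move on a circle or an ellipse.

### Main results and structure of the paper

Our first main result, Theorem 2.1, is the closed-form SVD. For $\gamma=1$ the singular values of degree $m$ are given by
$$\sigma^2=\frac{|S|}{2}\binom{m+d-1}{d-1}^{-1}\mathbb P(T>0),$$
with $T$ defined in (5). To our knowledge this formula is new even for $d=2$, where it evaluates the eigenvalues of Slepian's matrices. Theorem 2.4 treats line integrals.

Solvable problems of this kind come with commuting differential operators. Such operators were found for spherical caps by Grünbaum, Longhi and Perlstadt (1982), and for Fourier concentration between two quadrics by Faou and Le Hénaff (2024). A commuting operator identifies the eigenfunctions, but does not by itself give the singular values. For the discrete Fourier transform, Bernard, Crampé and Vinet (2022) study the spectrum by the Bethe ansatz. Our second main result, Theorem 3.1, shows that complete integrability occurs for no set of directions other than a quadric cone.

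Section 2 presents the SVD, Section 3 the rigidity theorem, and Section 4 the consequences for estimation. Section 5 concludes. All proofs are in Appendix A.

## 2. The singular value decomposition

### 2.1. The singular functions

Let $q(x)=x'Qx$ be indefinite. Denote the distinct non-zero eigenvalues of $Q$ by $1/a_1,\dots,1/a_r$ and their multiplicities by $d_1,\dots,d_r$. Write $x=(x_1,\dots,x_r,y)$, where $x_j$ lies in the $j$th eigenspace and $y\in\ker Q$. Put $a_0=0$. The points $a_0,\dots,a_r$ bound $r$ consecutive open intervals $I_1<\dots<I_r$.

An *index* $\iota$ consists of three choices.

1. For each $j\ge1$, choose a homogeneous harmonic polynomial $h_j(x_j)$, of some degree $\ell_j$, from a fixed basis which is orthonormal on the unit sphere of the eigenspace. If $d_j=1$, then $h_j$ is a multiple of $1$ or of $x_j$. Put $\kappa_j=\ell_j+d_j/2$ and $\kappa_0=\gamma$.

2. Choose integers $n_1,\dots,n_r\ge0$, with sum $n$. Among the configurations $z_1<\dots<z_n$ with $n_i$ points in $I_i$, take the maximizer of
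$$\sum_{k}\sum_{j=0}^r\kappa_j\log|z_k-a_j|+2\sum_{k<l}\log|z_k-z_l|.\tag{2}$$
This is Stieltjes' equilibrium problem (Szegő, 1967, Section 6.8). The function (2) is strictly concave and tends to $-\infty$ at the boundary. So the maximizer exists, is unique, and satisfies
$$\sum_{j=0}^r\frac{\kappa_j}{z_k-a_j}+\sum_{l\ne k}\frac2{z_k-z_l}=0,\qquad k=1,\dots,n.\tag{3}$$

3. If $Q$ is singular, choose $g(y)$ from a fixed orthogonal basis of orthogonal polynomials on the unit ball of $\ker Q$, for the weight $(1-|y|^2)^\alpha$ with $\alpha=\kappa_0+\dots+\kappa_r+2n-1$. Otherwise put $g=1$.

The *degree* of $\iota$ is $m=m(\iota)=\sum_j\ell_j+2n+\deg g$. Define
$$\Psi_\iota(x)=g(y)\prod_{j=1}^rh_j(x_j)\prod_{k=1}^n\Big(1-x'(I-z_kQ)^{-1}x\Big).\tag{4}$$

For generic $Q$ these are generalized sphero-conal harmonics, and their orthogonality on $B$ is known, see Kalnins, Miller and Tratnik (1991) and Volkmer (2006). We show that they are also orthogonal on the cone, and we evaluate the ratio of the two norms.

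### 2.2. The singular values

Let $G_j\sim\mathrm{Gamma}(\kappa_j)$ and $G_k'\sim\mathrm{Gamma}(2)$ be independent with unit scale, and put
$$T_\iota=\sum_{j=1}^r\frac{G_j}{a_j}+\sum_{k=1}^n\frac{G_k'}{z_k}.\tag{5}$$
Its moment generating function is
$$\mathcal M_\iota(u)=\prod_{j=1}^r(1-u/a_j)^{-\kappa_j}\prod_{k=1}^n(1-u/z_k)^{-2}.$$
We write $t_+^c=t^c\mathbf 1_{\{t>0\}}$, $(c)_m$ for the rising factorial, and $C_m^\nu$ for the Gegenbauer polynomials.

**Theorem 2.1.** *Let $d\ge2$, $\gamma>0$ and $\lambda=q_+^{\gamma-1}$. The functions $\omega\Psi_\iota$ form a complete orthogonal system in the domain of (1). Their transforms*
$$\mathrm R(\omega\Psi_\iota)(\theta,s)=\Psi_\iota(\theta)\,\omega_1(s)\,C_m^\nu(s)/C_m^\nu(1)$$
*are orthogonal as well, and the singular values are given by*
$$\sigma_\iota^2=\frac{\pi^{d/2}\,m!}{\Gamma(\nu)\,(2\nu)_m}\ \mathbb E\big[(T_\iota)_+^{\gamma-1}\big].\tag{6}$$

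For $\gamma=1$ the weight is the indicator of the cone, and the expectation is
$$\mathbb P(T_\iota>0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\mathcal M_\iota(it)\,\frac{dt}t .$$
A singular value of degree $m$ thus requires one concave maximization in at most $m/2$ variables and one integral. The corresponding matrix eigenvalue problem has size of order $m^{d-1}$ and is exponentially ill-conditioned.

The theorem also solves the Fourier form of the missing cone problem.

**Corollary 2.2.** *Let $\gamma=1$ and let $\mathcal F$ be the Fourier transform. The operator $\mathbf 1_B\mathcal F^{-1}\mathbf 1_{\{q>0\}}\mathcal F\mathbf 1_B$ on $L_2(B)$ has the eigenbasis $\Psi_\iota$, with eigenvalues $\mathbb P(T_\iota>0)$.*

**Example 2.3.** Take $d=2$, $\gamma=1$, $q=x_1^2-x_2^2$, $\ell_1=\ell_2=0$ and $n=1$. Then (3) gives $z_1=\pm1/\sqrt2$, and
$$\mathbb P(T_\iota>0)=\frac12\pm\frac{2\sqrt2}\pi\int_0^\infty\frac{dt}{(1+2t^2)^2\sqrt{1+t^2}}=\frac12\pm\frac{\sqrt2}\pi .$$
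These are the extreme eigenvalues of the $3\times3$ Toeplitz matrix for the angular range $[-\pi/4,\pi/4]$, whose first row is $(1/2,1/\pi,0)$.

### 2.3. Line integrals

Let $Q$ be invertible, with dual form $q^*(v)=v'Q^{-1}v$. The X-ray transform is
$$\mathrm Xf(v,y)=\int f(y+tv)\,dt,\qquad v\in S,\quad y\in B\cap v^\perp.$$
Given a measure $\varrho$ on the directions, we regard $\mathrm X$ as an operator from $L_2(dx/\omega)$ to $L_2(d\varrho(v)\,dy/\mathrm X\omega)$. For $\operatorname{Im}u>0$ put
$$p_\iota(u)=\prod_{j=1}^r(u-a_j)^{\ell_j}\prod_{k=1}^n(u-z_k)^2,\qquad W(u)=u^{d/2}\prod_{j=1}^r(u-a_j)^{d_j/2},$$
$$Y_\iota(u)=p_\iota(u)\int_u^{\infty}\frac{dv}{p_\iota(v)W(v)},$$
with principal branches and a path in the upper half-plane.

**Theorem 2.4.** *In both of the following cases, the $\omega\Psi_\iota$ are a complete system of singular functions of $\mathrm X$.*

*a. (Solid cone.) If $d\ge2$, $\gamma=d/2$ and $d\varrho=\frac12\mathbf 1_{\{q^*>0\}}dv$, then*
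$$\sigma_\iota^2=\frac{(d-1)|S|}2\left(\frac1{2(m+d-1)}-\frac1\pi\int_0^\infty\operatorname{Im}\big[(it)^{d-1}Y_\iota(it)\big]\frac{dt}t\right).\tag{7}$$

*b. (Tomosynthesis.) Let $d=3$, $\gamma=1/2$, and choose the sign of $q$ so that $\det Q<0$. If $\varrho$ is arc length divided by $|\nabla q^*|$ on one of the two ovals $S\cap\{q^*=0\}$, then*
$$\sigma_\iota^2=\pi^{3/2}\,|\det Q|^{1/2}\ \mathbb E\big[(T_\iota)_+^{-1/2}\big].$$

In case b we have $\mathrm X\omega=\pi$, so the detector is uniformly weighted. For a circular scan, $\varrho$ is uniform as well.

## 3. Rigidity of quadric cones

Let $\gamma=1$ and $\lambda=\mathbf 1_\Omega$, where $\Omega=-\Omega$ is measurable and $0<|\Omega|<|S|$. The operator $N=\mathrm R^*\mathrm R$ maps polynomials to polynomials, by Lemma A.1.

We call $\Omega$ *completely integrable* if there are differential operators $D_1,\dots,D_d$, with smooth real coefficients on the closed ball, which commute with each other, commute with $N$ on polynomials, and have algebraically independent principal symbols.

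**Theorem 3.1.** *Let $d\ge2$. The set $\Omega$ is completely integrable if and only if it coincides, up to a null set, with $\{q>0\}$ for an indefinite quadratic form $q$.*

**Remark.** The substance of the theorem is the "only if" part, which assumes no regularity of $\Omega$ and no bound on the orders. For $d\ge3$ a single non-trivial operator would not suffice, since for any union of latitude bands $N$ commutes with a rotation field. The statement is analogous to the polynomial Birkhoff conjecture for billiards, see Glutsyuk (2021). Our proof uses no results on billiards.

## 4. Size of the singular values and minimax estimation

In this section $\gamma=1$. The sign of $\mathbb ET_\iota=\sum_{j\ge1}\kappa_j/a_j+\sum_k2/z_k$ determines which of the following two estimates applies.

**Proposition 4.1.** *There is an absolute constant $c>0$ such that, if $\mathbb ET_\iota\le0$,*
$$\frac c{m+d}\,\min_{t\ge0}\mathbb Ee^{tT_\iota}\ \le\ \mathbb P(T_\iota>0)\ \le\ \min_{t\ge0}\mathbb Ee^{tT_\iota}.$$
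*If $\mathbb ET_\iota\ge0$, the same bounds hold for $1-\mathbb P(T_\iota>0)$, with the minimum over $t\le0$.*

Observing $\mathrm Rf$ in white noise of level $\varepsilon$ amounts to observing $f_\iota+\varepsilon\sigma_\iota^{-1}\xi_\iota$. Here the $f_\iota$ are the coefficients of $f$ in the normalized basis (4), and the $\xi_\iota$ are independent standard normal variables. Let $r_\varepsilon$ be the minimax squared $L_2$ risk over the ellipsoid $\sum_\iota(m(\iota)+1)^{2\beta}f_\iota^2\le L$, where $\beta,L>0$.

**Corollary 4.2.** *Let $q_{\max}>0>q_{\min}$ be the extreme eigenvalues of $Q$. Define $\eta\in(0,\pi/2)$ by $\tan^2\eta=q_{\max}/|q_{\min}|$, and put $\tau=\log\cot(\eta/2)$. The smallest singular value of degree $m$ is $e^{-\tau m+o(m)}$, and*
$$r_\varepsilon\sim L\,\tau^{2\beta}\log(1/\varepsilon)^{-2\beta}\qquad\text{as }\varepsilon\to0 .$$

For $d=2$ this is the constant in Corollary 3.2 of Hohmann and Holzmann (2016).

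## 5. Concluding remarks

- The closed form ties the weight on the angle to the weight on the ball. It does not cover a sharp cut-off for the Radon transform with $\gamma\ne1$.
- Theorem 3.1 is proved for hyperplane integrals with $\gamma=1$. The corresponding question for line integrals remains open.
- We have not treated integrals over planes of intermediate dimension.

## References

BERNARD, P.-A., CRAMPÉ, N. and VINET, L. (2022). Time and band limiting operator and Bethe ansatz. arXiv:2201.04589.

CHOLAQUIDIS, A. (2026). Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.

DAVISON, M. E. (1981). A singular value decomposition for the Radon transform in n-dimensional Euclidean space. *Numer. Funct. Anal. Optim.*, **3** 321–340.

DAVISON, M. E. (1983). The ill-conditioned nature of the limited angle tomography problem. *SIAM J. Appl. Math.*, **43** 428–448.

FAOU, E. and LE HÉNAFF, Y. (2024). A generalized spectral concentration problem and the varying masks algorithm. arXiv:2410.01465.

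GAILLAC, C. and GAUTIER, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli*, **28** 504–524.

GAUDIN, M. (1976). Diagonalisation d'une classe d'hamiltoniens de spin. *J. Physique*, **37** 1087–1098.

GLUTSYUK, A. (2021). On polynomially integrable Birkhoff billiards on surfaces of constant curvature. *J. Eur. Math. Soc.*, **23** 995–1049.

GRÜNBAUM, F. A., LONGHI, L. and PERLSTADT, M. (1982). Differential operators commuting with finite convolution integral operators: some non-abelian examples. *SIAM J. Appl. Math.*, **42** 941–955.

HOHMANN, D. and HOLZMANN, H. (2016). Weighted angle Radon transform: Convergence rates and efficient estimation. *Statist. Sinica*, **26** 157–175. Numbering refers to the preprint of January 2015.

KALNINS, E. G., MILLER, W. and TRATNIK, M. V. (1991). Families of orthogonal and biorthogonal polynomials on the n-sphere. *SIAM J. Math. Anal.*, **22** 272–294.

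LIOUVILLE, J. (1846). Lettres sur diverses questions d'analyse et de physique mathématique concernant l'ellipsoïde. *J. Math. Pures Appl.*, **11** 217–236.

LOUIS, A. K. (1986). Incomplete data problems in X-ray computerized tomography I. *Numer. Math.*, **48** 251–262.

MAASS, P. (1987). The X-ray transform: singular value decomposition and resolution. *Inverse Problems*, **3** 729–741.

SLEPIAN, D. (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case. *Bell System Tech. J.*, **57** 1371–1430.

SZEGŐ, G. (1967). *Orthogonal Polynomials*. 3rd ed. American Mathematical Society.

THOMPSON, G. (1986). Killing tensors in spaces of constant curvature. *J. Math. Phys.*, **27** 2693–2699.

VOLKMER, H. (2006). Generalized ellipsoidal and sphero-conal harmonics. *SIGMA*, **2** 071.

YAMAZATO, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.*, **6** 523–531.

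## A. Proofs

### A.1. Proofs for Section 2.2

Let $\mathcal V_m$ be the space of polynomials of degree $m$ which are orthogonal in $L_2(B;\omega\,dx)$ to all polynomials of lower degree. Its elements have the parity of $m$. The following lemma is standard, cf. Davison (1981).

**Lemma A.1.** *a. For $f\in\mathcal V_m$ and $\tilde f\in\mathcal V_{\tilde m}$ we have $\mathrm R(\omega f)(\theta,s)=f(\theta)\omega_1(s)C_m^\nu(s)/C_m^\nu(1)$, and*
$$\langle\mathrm R(\omega f),\mathrm R(\omega\tilde f)\rangle=\delta_{m\tilde m}\,\frac{\pi^{d/2}\Gamma(\gamma)\,m!}{2\,\Gamma(\nu)(m+\nu)(2\nu)_m}\int_S\lambda f\tilde f\,d\theta.\tag{8}$$

*b. Let $g,\tilde g$ be orthogonal polynomials of the same degree $k$ on the unit ball of $\mathbb R^e$, for the weight $w_\alpha=(1-|y|^2)^\alpha$ with $\alpha>0$. Then*
$$(2k+e+2\alpha)\int g\tilde g\,w_\alpha=2\alpha\int g\tilde g\,w_{\alpha-1}.\tag{9}$$
*For $\alpha=0$ the same holds with the integral of $g\tilde g$ over the unit sphere on the right.*

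*Proof.* a. The ratio $\mathrm R(\omega f)/\omega_1$ is the mean of $f(s\theta+\sqrt{1-s^2}\,y)$ under a symmetric distribution of $y\in\theta^\perp$ which does not depend on $s$. It is therefore a polynomial in $s$ of degree at most $m$, with value $f(\theta)$ at $s=1$. It is $\omega_1$-orthogonal to $s^k$ for $k<m$, because $f$ is $\omega$-orthogonal to $(x\cdot\theta)^k$. This gives the first formula, and the norm of $C_m^\nu$ gives (8).

b. Integrate $\operatorname{div}(y\,g\tilde g\,w_\alpha)$, and use that $y\cdot\nabla g-kg$ and $y\cdot\nabla\tilde g-k\tilde g$ have degree less than $k$. □

*Proof of Theorem 2.1.* By Lemma A.1 it suffices to show that the $\Psi_\iota$ of degree $m$ are an orthogonal basis of $\mathcal V_m$, and that for two such indices
$$\int_S\lambda\Psi_\iota\Psi_{\tilde\iota}\,d\theta=\delta_{\iota\tilde\iota}\,\frac{2(m+\nu)}{\Gamma(\gamma)}\,\mathbb E\big[(T_\iota)_+^{\gamma-1}\big]\int_B\Psi_\iota^2\,\omega\,dx.\tag{10}$$
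In Steps 1–4 we assume that $Q$ is invertible.

*Step 1: Both integrals are determinants.* Put $s_j=|x_j|^2$, $s_0=1-|x|^2$, and
$$A(u)=\prod_{j=0}^r(u-a_j),\qquad w(u)=\prod_{j=0}^r|u-a_j|^{\kappa_j-1},\qquad E(u)=\prod_{k=1}^n(1-u/z_k).$$
The identity
$$\sum_{j=0}^r\frac{s_j}{u-a_j}=\frac{\prod_{i=1}^r(u-u_i)}{A(u)}\tag{11}$$
defines a bijection between the open simplex of the $s_j$ and $I_1\times\dots\times I_r$. Its inverse is $s_j=\prod_i(a_j-u_i)/A'(a_j)$. Let $\Delta$ denote the absolute value of the Vandermonde product. By Cauchy's determinant, the Jacobian is $\Delta(u_1,\dots,u_r)/\Delta(a_0,\dots,a_r)$.

We have $1-x'(I-zQ)^{-1}x=z\sum_{j=0}^rs_j/(z-a_j)$. Hence (11) gives
$$\Psi_\iota=c\prod_jh_j(x_j)\prod_iE(u_i)$$
with a constant $c\ne0$.

Indices with different harmonics $h_j$ are orthogonal both on $B$ and on $S$, by integration over the spheres of the eigenspaces. For two indices with the same harmonics, define
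$$\mathsf M_{ik}=\int_{I_i}u^{k-1}E\tilde E\,w\,du,\qquad 1\le i,k\le r.$$
Polar coordinates in each eigenspace turn $\prod_jh_j^2\,\omega\,dx$ into $2^{-r}\prod_{j=0}^rs_j^{\kappa_j-1}ds_1\cdots ds_r$. Therefore
$$\int_B\Psi_\iota\Psi_{\tilde\iota}\,\omega\,dx=2^{-r}c\tilde c\,C\det\mathsf M,\qquad C=\frac{\prod_{j=0}^r|A'(a_j)|^{1-\kappa_j}}{\Delta(a_0,\dots,a_r)}.\tag{12}$$

On $S$ we have $s_0=0$, so one root in (11) equals $0$. The other roots $v_1,\dots,v_{r-1}$ are the analogous coordinates for the nodes $a_1,\dots,a_r$. Between the two nodes adjacent to $0$, the left side of (11) decreases from $+\infty$ to $-\infty$, and at $u=0$ it equals $-q(\theta)$. Thus $q(\theta)>0$ exactly when the root $v_i$ in this gap is negative.

Let $I_{i_+}$ be the interval with left endpoint $0$. On $\{q>0\}$ the $v_i$ then range over all intervals except $I_{i_+}$, and
$$q=\frac{\prod_i|v_i|}{|A'(0)|},\qquad s_j=\frac{|a_j|\prod_i|a_j-v_i|}{|A'(a_j)|}.$$
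The measure $\prod_jh_j^2\,d\theta$ becomes $2^{1-r}\prod_{j\ge1}s_j^{\kappa_j-1}ds_1\cdots ds_{r-1}$, and the Jacobian is $\Delta(v)/\Delta(a_1,\dots,a_r)$. The weight $q^{\gamma-1}$ supplies the factors $|v_i|^{\gamma-1}$ of $w(v_i)$. Since $E(0)=\tilde E(0)=1$, we obtain
$$\int_S\lambda\Psi_\iota\Psi_{\tilde\iota}\,d\theta=2^{1-r}c\tilde c\,C\,a^*\det\mathsf M^+,\qquad a^*=\prod_{j=1}^r|a_j|^{\kappa_j},\tag{13}$$
where $\mathsf M^+$ is $\mathsf M$ without row $i_+$ and without the last column.

*Step 2: Double orthogonality.* On the closed upper half-plane let
$$\Phi(u)=u^\gamma\prod_{j=1}^r(1-u/a_j)^{\kappa_j},$$
with the branch which is positive on $I_{i_+}$. Then $\Phi'/\Phi=\sum_{j=0}^r\kappa_j/(u-a_j)$, and $|\Phi/A|=w/a^*$ on the real line.

Equation (3) says that $E''+(\Phi'/\Phi)E'$ vanishes at the zeros of $E$. Hence
$$(\Phi E')'=VE\,\Phi/A$$
for a real polynomial $V$ of degree at most $r-1$. Its coefficient of $u^{r-1}$ is $n(n-1+\sum_{j=0}^r\kappa_j)$. For $E\ne\tilde E$ we get
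$$\big(\Phi(E'\tilde E-E\tilde E')\big)'=(V-\tilde V)E\tilde E\,\Phi/A .$$
The function $\Phi$ vanishes at every $a_j$. So $V=\tilde V$ would force the Wronskian to vanish, and hence $E=\tilde E$. Moreover, $\int_{I_i}(V-\tilde V)E\tilde Ew=0$ for every $i$.

The coefficients of $V-\tilde V$ thus form a non-zero null vector of $\mathsf M$, and (12) vanishes. If $m=\tilde m$, then $n=\tilde n$ and the last entry of this vector is zero. In that case (13) vanishes too.

The polynomials of degree at most $m$ have the basis $\prod_{j\ge1}h_js_j^{n_j}$ with $\sum_j(\ell_j+2n_j)\le m$. This basis has as many elements as there are indices of degree at most $m$. Hence the $\Psi_\iota$ of degree $m$ are an orthogonal basis of $\mathcal V_m$.

*Step 3: The ratio of the determinants.* Now let $\tilde\iota=\iota$. If the row vector $b$ solves $b\,\mathsf M=(0,\dots,0,1)$, then $|b_{i_+}|=\det\mathsf M^+/\det\mathsf M$ by Cramer's rule. We construct $b$ from the second solution of the differential equation for $E$. In the upper half-plane put
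$$G(u)=\int_u^\infty\frac{dv}{\Phi(v)E(v)^2},\qquad\Xi(u)=\frac{\Phi(u)E(u)^2G(u)}{A(u)}.$$
At infinity $\Phi E^2$ behaves like a constant times $u^{m+\nu+1}$. So the integral converges, and $\Xi(u)\sim u^{-r}/(m+\nu)$.

The residue of $1/(\Phi E^2)$ at $z_k$ is a multiple of $(\Phi'/\Phi+E''/E')(z_k)$, which is zero by (3). Thus $G$ continues meromorphically across each $I_i$, with simple poles at the $z_k$, and $\Xi$ is regular there.

On $I_i$ the phase $e^{i\varphi}$ of $\Phi$ is constant, and $e^{i\varphi}G$ has a real derivative. Its imaginary part is constant on all of $I_i$, because no logarithm occurs at the poles. So there are real constants $b_i$ with
$$\operatorname{Im}\Xi=-\frac{\pi b_i}{m+\nu}\,E^2w\qquad\text{on }I_i.\tag{14}$$
On the two unbounded real intervals the path defining $G$ can be taken along the real axis, so $\Xi$ is real there. Near $a_j$ we have $\Xi=O\big(|u-a_j|^{\kappa_j-1}+|\log|u-a_j||\big)$, so small semicircles around $a_j$ contribute nothing in the limit.

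Apply Cauchy's theorem to $u^{k-1}\Xi(u)$ on a large upper half-disc, for $1\le k\le r$. The arc contributes $i\pi\delta_{kr}/(m+\nu)$ in the limit. Taking imaginary parts gives $\sum_ib_i\mathsf M_{ik}=\delta_{kr}$, as required.

Evaluate (14) at a small $u_0>0$, where $\Phi>0$, and combine it with (12) and (13). This yields
$$\frac{\int_S\lambda\Psi_\iota^2}{\int_B\Psi_\iota^2\omega}=2a^*|b_{i_+}|=\frac{2(m+\nu)}\pi\,|\operatorname{Im}G(u_0)|.\tag{15}$$

*Step 4: The gamma variables.* We have $1/(\Phi E^2)=u^{-\gamma}\mathcal M_\iota(u)$. On the line $\operatorname{Re}u=u_0$ this function is integrable, and it is the two-sided Laplace transform of
$$\phi(t)=\mathbb E\big[(T_\iota+t)_+^{\gamma-1}\big]/\Gamma(\gamma).$$

The function $\phi$ is continuous. Indeed, $e^{-u_0t}\phi(t)$ is a multiple of the convolution of $e^{-u_0t}t_+^{\gamma-1}$ with an exponentially tilted density of $-T_\iota$. The first factor lies in $L_p$ for some $p>1$. The second is a convolution of at least two gamma densities of shape at least $1/2$, so by Young's inequality it lies in every $L_p$ with $p<\infty$.

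Laplace inversion at $t=0$ now gives
$$2i\operatorname{Im}G(u_0)=\int_{u_0-i\infty}^{u_0+i\infty}u^{-\gamma}\mathcal M_\iota(u)\,du=2\pi i\,\phi(0).$$
Together with (15), this proves (10).

*Step 5: Singular $Q$.* Let $Q$ have rank $d'$. Write $x=(\rho x^\circ,y)$ with $\rho^2=1-|y|^2$. Then $\Psi_\iota(x)=g(y)\rho^{m'}\Psi^\circ(x^\circ)$, where $\Psi^\circ$ is the function (4) in dimension $d'$ and has degree $m'=m-\deg g$. Also $\alpha=m'+\gamma+d'/2-1>0$.

Since $dx=\rho^{d'}dx^\circ dy$ and $d\theta=\rho^{d'-2}d\theta^\circ dy$, both integrals factorize. Orthogonality on $B$ is immediate, and completeness follows by counting. On $S$ the factor in $y$ is
$$\int g\tilde g\,w_{\alpha-1+(\tilde m'-m')/2}\,dy.$$
Let $m=\tilde m$ and, without loss of generality, $\tilde m'\ge m'$. There are three cases.

- If $\tilde m'-m'$ is odd, the factor in $\theta^\circ$ vanishes by parity.
- If $\tilde m'-m'=2j>0$, the factor in $y$ vanishes, because $\tilde g\,w_{j-1}$ is a polynomial of degree $\deg g-2$.
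- If $\tilde m'=m'$, then by (9) the factor in $y$ is $(m+\nu)/\alpha$ times the corresponding factor on $B$.

In dimension $d'$, formula (10) holds with $\alpha$ in place of $m+\nu$. Hence (10) holds in dimension $d$. □

*Proof of Corollary 2.2.* By Lemma A.1a and the Fourier slice theorem, $\mathcal F(\mathbf 1_Bf)(t\theta)$ for $f\in\mathcal V_m$ is $f(\theta)$ times a function of $t$ and $m$. So for any symmetric set of directions $\Omega$, the bilinear form of the operator on $\mathcal V_m\times\mathcal V_{\tilde m}$ is $c_{m\tilde m}\int_\Omega f\tilde f$, with $c_{m\tilde m}$ independent of $\Omega$.

If $m-\tilde m$ is odd, the integral vanishes. Otherwise take $\Omega=S$ and $f|_S=\tilde f|_S\ne0$. This is possible because, by (9) and a dimension count, the boundary values of $\mathcal V_m$ are those of all polynomials of degree at most $m$ with the parity of $m$. Plancherel's theorem and (9) give $c_{m\tilde m}=\delta_{m\tilde m}/(2m+d)$. Now apply (10). □

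### A.2. Proofs for Section 2.3

*Proof of Theorem 2.4.* a. We lift the problem to the sphere $S^{2d-1}$.

If the line through $x$ and $x'$ has distance $|y|$ from the origin, then
$$|x-x'|^2(1-|y|^2)=b_1^2-b_2^2,\qquad b_1=1-x\cdot x',\qquad b_2=\sqrt{(1-|x|^2)(1-|x'|^2)}.$$
Since $\mathrm X\omega\propto(1-|y|^2)^{(d-1)/2}$, polar coordinates for $x'-x$ give
$$\langle\mathrm X(\omega f),\mathrm X(\omega\tilde f)\rangle\propto\iint\mathbf 1_{\{q^*(x-x')>0\}}\,\frac{f(x)\tilde f(x')}{(b_1^2-b_2^2)^{(d-1)/2}}\,\omega(x)\omega(x')\,dx\,dx'.$$
Here and below, proportionality constants depend only on $d$.

Put $\xi=(\sqrt{1-|x|^2}\,e,\,x)\in S^{2d-1}$ with $e\in S$. Then $d\xi=\omega\,dx\,de$ and $|\xi-\xi'|^2=2(b_1-b_2\,e\cdot e')$. The Jacobian of a Möbius transformation of $S$ gives
$$\int_S(b_1-b_2\,e\cdot e')^{1-d}de'=|S|\,(b_1^2-b_2^2)^{-(d-1)/2}.$$
Hence $\mathrm X^*\mathrm X$ is proportional to the operator on $S^{2d-1}$ with kernel
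$$\mathbf 1_{\{q^*(x-x')>0\}}\,|\xi-\xi'|^{2-2d},\tag{16}$$
acting on functions of $x$.

Next we prove a version of the integral equation of Liouville (1846):
$$\int\big(u|\xi-\xi'|^2-q^*(x-x')\big)^{1-d}\,\Psi_\iota(x')\,d\xi'\ \propto\ Y_\iota(u)\,\Psi_\iota(x).\tag{17}$$
By analytic continuation it suffices to consider real $u>\max_ja_j$. Write $\zeta=(\zeta_0,\dots,\zeta_r)\in\mathbb R^{2d}$ with $\zeta_0\in\mathbb R^d$, and put
$$F_k=\sum_{j=0}^r\frac{|\zeta_j|^2}{z_k-a_j}-1,\qquad H=\prod_{j\ge1}h_j(\zeta_j)\prod_kF_k .$$
We have $\nabla F_k\cdot\nabla F_l=4(F_l-F_k)/(z_k-z_l)$. Hence the Laplacian of $H$ is the sum over $k$ of $4H/F_k$ times the left side of (3), and $H$ is harmonic.

On the ellipsoid $\zeta_j=\sqrt{u-a_j}\,\xi_j$ we have $F_k=(u-z_k)\sum_js_j/(z_k-a_j)$. After rescaling $H$, this gives $H=\sqrt{p_\iota(u)}\,\Psi_\iota(x)$.

Regard $u$ as a function of $\zeta$, and let $\mathbf n=(\zeta_j/(u-a_j))_j$. Implicit differentiation gives
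$$|\nabla u|=2/|\mathbf n|,\qquad\nabla u\cdot\nabla=|\nabla u|^2\partial_u,\qquad\operatorname{div}\nabla u=|\nabla u|^2\,W'/W,$$
where $\partial_u$ is taken at fixed $\xi$. It follows that $H\,G_*(u)$ is harmonic, where $G_*=Y_\iota/p_\iota$, so that $G_*'=-1/(p_\iota W)$.

Fix one ellipsoid, with parameter $u_0$. Consider the function which equals $HG_*(u_0)$ inside it and $HG_*(u)$ outside it. This function is continuous and vanishes at infinity. The surface element is $W|\mathbf n|\,d\xi$, so its distributional Laplacian is the measure $-2p_\iota^{-1/2}\Psi_\iota\,d\xi$. It is therefore the Newtonian potential of $2p_\iota^{-1/2}\Psi_\iota\,d\xi$. On the ellipsoid $|\zeta-\zeta'|^2=u_0|\xi-\xi'|^2-q^*(x-x')$, and (17) follows.

Finally, for real $b\ne0$,
$$\mathbf 1_{\{b>0\}}=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big[(it)^{d-1}(it-b)^{1-d}\big]\frac{dt}t .$$
After substituting $1/t$ for $t$, this is Fourier inversion for $b$ times a $\mathrm{Gamma}(d-1)$ variable. The integral of the absolute value is finite and independent of $b$. We may thus insert the formula into (16) with $b=q^*(x-x')/|\xi-\xi'|^2$, and apply Fubini's theorem and (17).

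The term $1/2$ is handled by letting $u\to\infty$ in (17), where $u^{d-1}Y_\iota(u)\to1/(m+d-1)$. This proves (7) up to a factor depending only on $d$. That factor is fixed by the case of complete data and $m=0$, where $\sigma^2=|S|/2$.

b. Let $f\in\mathcal V_m$. As in Lemma A.1a, $\pi^{-1}\mathrm X(\omega f)(v,\cdot)$ is an orthogonal polynomial of degree $m$ for Lebesgue measure on the disc $B\cap v^\perp$, and it agrees with $f$ on the boundary circle. So different degrees are orthogonal. For equal degrees, (9) gives
$$\langle\mathrm X(\omega f),\mathrm X(\omega\tilde f)\rangle=\frac\pi{2m+2}\int d\varrho(v)\int_{S\cap v^\perp}f\tilde f .$$

By symmetry we may replace $\varrho$ by $\frac12\delta(q^*(v))\,dv$, and we then exchange the roles of $v$ and $\theta\in v^\perp$. The restriction of $q^*$ to $\theta^\perp$ has determinant $q(\theta)/\det Q$. On the circle $S\cap\theta^\perp$ it has no zero if $q(\theta)<0$. If $q(\theta)>0$ it has four zeros, each with slope of modulus $2|q(\theta)/\det Q|^{1/2}$. By the coarea formula, the double integral equals
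$$|\det Q|^{1/2}\int_Sq_+^{-1/2}f\tilde f\,d\theta .$$
Now (10), with $\nu=1$, shows that the transforms are orthogonal, and that
$$\int d\varrho(v)\int\mathrm X(\omega\Psi_\iota)^2\,dy=\pi^{3/2}|\det Q|^{1/2}\,\mathbb E\big[(T_\iota)_+^{-1/2}\big]\int_B\Psi_\iota^2\,\omega\,dx .$$
This is the formula in b, which is normalized to the unweighted detector measure $d\varrho\,dy$. For the measure $d\varrho\,dy/\mathrm X\omega$ it is divided by the constant $\mathrm X\omega=\pi$. □

### A.3. Proofs for Section 3

Let $\mathcal P_m$ be the space of restrictions to $S$ of homogeneous polynomials of degree $m$. Denote its dimension by $N_m\asymp m^{d-1}$ and the orthogonal projection onto it by $\Pi_m$. Note that $\mathcal P_m\subset\mathcal P_{m+2}$.

By Lemma A.1, restriction to $S$ is a multiple of an isometry from $\mathcal V_m$ onto $\mathcal P_m$. It carries $N$ to $\frac{|S|}{2N_m}\Lambda_m$, where $\Lambda_m=\Pi_m\mathbf 1_\Omega\Pi_m$ has its eigenvalues in $(0,1]$.

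Put
$$L_{ij}=x_i\partial_j-x_j\partial_i,\qquad M_{ij}=(1-|x|^2)\partial_i\partial_j-x_i\partial_j-x_j\partial_i,\qquad Z=\sum_iM_{ii}+\sum_{i<j}L_{ij}^2,$$
where the $x_i$ now denote Cartesian coordinates. On polynomials in $L_2(B)$, the $L_{ij}$ are antisymmetric and the $M_{ij}$ are symmetric. They do not raise degrees, so they preserve each $\mathcal V_m$. The operator
$$Z=\sum_i\partial_i^2-(x\cdot\nabla)^2-d\,x\cdot\nabla$$
acts on $\mathcal V_m$ as $-\mu_m$, where $\mu_m=m(m+d)$.

**Lemma A.2.** *A differential operator $D$ which commutes with $N$ has polynomial coefficients and commutes with $Z$.*

*Proof.* The eigenspaces of $N$ are finite-dimensional spaces of polynomials, and they span all polynomials. So $D$ preserves polynomials. Applying it to monomials shows, by induction, that its coefficients are polynomials.

We need a fact about $\Lambda_m$. The kernel of $\Pi_m$ is constant on the diagonal, so $\operatorname{tr}\Lambda_m=N_m|\Omega|/|S|$. Moreover,
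$$\operatorname{tr}(\Lambda_m-\Lambda_m^2)=\|(1-\Pi_m)\mathbf 1_\Omega\Pi_m\|_{HS}^2=o(N_m).$$
To see this, approximate $\mathbf 1_\Omega$ by an even polynomial $\varphi$. Then $(1-\Pi_m)\varphi\Pi_m$ has bounded norm and rank $O(m^{d-2})$, while $\|(\mathbf 1_\Omega-\varphi)\Pi_m\|_{HS}^2=N_m\|\mathbf 1_\Omega-\varphi\|_2^2/|S|$. Consequently, for each fixed $t\in(0,1)$, the proportion of eigenvalues of $\Lambda_m$ above $t$ tends to $|\Omega|/|S|$.

Let $D\ne0$. Split $D$ into parts which change the degree of homogeneous polynomials by a fixed amount, and let $D^{(s)}\ne0$ be the part with the largest change $s$. We claim that $s=0$.

Write $D^{(s)}x^\alpha=\sum_\beta c_\beta(\alpha)x^{\alpha+\beta}$ with polynomials $c_\beta$, and take the lexicographically largest $\beta$ with $c_\beta\ne0$. For large $m$, this $c_\beta$ vanishes at only $O(m^{d-2})$ multi-indices of length $m$. The images of the other monomials have distinct leading terms. So $D$, followed by the orthogonal projection, is a map $\mathcal V_m\to\mathcal V_{m+s}$ whose kernel and cokernel have dimension $O(m^{d-2})$. This map intertwines $N$.

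Suppose $s\ne0$. Fix $\delta\in(0,1)$ and put $m'=m+\lfloor\delta m\rfloor|s|$. Composing $\lfloor\delta m\rfloor$ of these maps gives an intertwiner between $\mathcal V_m$ and $\mathcal V_{m'}$, in one direction or the other. Its rank is at least $(1-C\delta)N_m$, with $C$ independent of $\delta$. So at least that many eigenvalues of $\Lambda_m$ are at most
$$N_m/N_{m'}\to(1+\delta|s|)^{1-d}<1.$$
For $C\delta<|\Omega|/|S|$ this is a contradiction. Hence $s=0$.

The commutator $[Z,D]$ also commutes with $N$. It strictly lowers degrees, because $D^{(0)}$ commutes with $x\cdot\nabla$. By the claim it must vanish. □

In symbols, we replace $\partial$ by the covariable, without a factor $i$.

**Lemma A.3.** *Let $D$ have order $k$ and commute with $N$. Its principal symbol is $F(x\wedge\xi,\sqrt{1-|x|^2}\,\xi)$, where $F$ is a homogeneous polynomial of degree $k$ which is even in its second argument. For any such $F$ there are differential operators $\mathcal D_j$ on $S$, of order at most $k-2j$, such that*
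$$\mathcal D_j(\mathbf 1_\Omega P)=\mathbf 1_\Omega\,\mathcal D_jP\qquad\text{for all }P\in C^\infty(S),\tag{18}$$
*and whose symbols $\mathfrak b_j$ of order $k-2j$ satisfy*
$$\mathfrak b(\theta,\eta,\mu):=\sum_j\mu^j\mathfrak b_j(\theta,\eta)=F(\theta\wedge\eta,v\theta),\qquad v^2=-(\mu+|\eta|^2),\quad\eta\perp\theta.\tag{19}$$

*Proof.* The symbol of $Z$ is $|\xi|^2-(x\cdot\xi)^2$. This is the cometric of the upper hemisphere of $S^d$, parametrized by $x$. By Lemma A.2, the symbol of $D$ Poisson commutes with it.

On a connected open subset of a sphere, every first integral of the geodesic flow which is a homogeneous polynomial in the momenta is a homogeneous polynomial in the components of the angular momentum (Thompson, 1986). Here these components are $x\wedge\xi$ and $\sqrt{1-|x|^2}\,\xi$. The symbol is a polynomial in $x$, so the part which is odd in the square root can be dropped. This gives $F$.

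The symbols of $L_{ij}$ and $M_{ij}$ are $(x\wedge\xi)_{ij}$ and $(1-|x|^2)\xi_i\xi_j$. Give these operators the weights $1$ and $2$. By induction on the order, $D$ is a non-commutative polynomial in them, of weight $k$, whose leading part corresponds to $F$.

For $f\in\mathcal V_m$, the equation $Zf=-\mu_mf$ reads $2\partial_rf=\Delta_Sf+\mu_mf$ on $S$. Hence $(M_{ij}f)|_S=\hat M_{ij}(\mu_m)(f|_S)$, where
$$\hat M_{ij}(\mu)=-\operatorname{div}_S(\theta_i\theta_j\nabla_S)-\mu\,\theta_i\theta_j.\tag{20}$$
The $L_{ij}$ are tangent to $S$. Substituting (20) into the expression for $D$ gives an operator $\hat D(\mu)=\sum_j\mu^j\mathcal D_j$ which satisfies (19). The same substitution sends the transpose $D^t$ to $\hat D(\mu)^t$.

The identity $\langle NDf,\tilde f\rangle=\langle Nf,D^t\tilde f\rangle$ now becomes
$$\int_\Omega(\hat D(\mu_m)P)\,\tilde P=\int_\Omega P\,\hat D(\mu_m)^t\tilde P,\qquad P,\tilde P\in\mathcal P_m.$$
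For fixed even polynomials $P,\tilde P$ this holds for all large even $m$. It therefore holds for each coefficient $\mathcal D_j$. By density it extends to smooth even functions. Symmetrizing functions supported in a small cap gives (18). □

**Lemma A.4.** *If $\sum_{i\le l}c_i(t)\partial_t^i$ has smooth coefficients and commutes with multiplication by $\mathbf 1_{\{t>0\}}$, then $c_l$ vanishes at $0$ to order at least $l/2$.*

*Proof.* Terms $c(t)t^i\partial_t^i$ commute with the indicator. Modulo these, the operator is $\sum_{e=1}^l\partial_t^e\,g_e(t\partial_t)$ with polynomials $g_e$ of degree at most $l-e$. The coefficient of degree $l-e$ in $g_e$ is the Taylor coefficient of $t^{l-e}$ in $c_l$.

The commutator with the indicator sends $t^n$ to $n!\sum_{e>n}g_e(n)\delta^{(e-n-1)}$. So $g_e$ vanishes at $0,\dots,e-1$. Hence $g_e=0$ whenever $l-e<l/2$. □

*Proof of Theorem 3.1.* Suppose first that $\Omega$ is completely integrable.

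*Step 1: An operator whose symbol vanishes on the equator.* Let $F_i$ correspond to $D_i$ as in Lemma A.3. The $F_i$ define Poisson commuting functions on $T^*S^d$ which are invariant under reflection in the equator. Their restrictions $F_i(\theta\wedge\eta,0)$ to the fixed set $T^*S$ therefore Poisson commute.

Since $T^*S$ has dimension $2(d-1)$, these $d$ functions have everywhere dependent differentials. Their joint image is thus a semialgebraic set of dimension less than $d$, and they satisfy a non-trivial polynomial relation $\mathcal R$. By scaling $\eta$, we may take $\mathcal R$ weighted homogeneous.

Put $D=\mathcal R(D_1,\dots,D_d)$ and $F=\mathcal R(F_1,\dots,F_d)$. The symbol defined by $F$ is non-zero, by algebraic independence. The polynomial
$$\mathbf F(\theta,\eta,v)=F(\theta\wedge\eta,v\theta)\qquad\text{on }\mathbb R^d\times\mathbb R^d\times\mathbb R$$
is then non-zero as well, because $(\theta\wedge\eta,v\theta)$ runs through all decomposable bivectors of $\mathbb R^{d+1}$. It vanishes at $v=0$. So the symbol $\mathfrak b$ in (19) is a non-zero multiple of $\mu+|\eta|^2$.

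*Step 2: The boundary is algebraic.* Property (18) is preserved under commutators with smooth functions $\varphi$. If $k-2j\ge1$, then $k-2j-1$ commutators of $\mathcal D_j$ with $\varphi$ give a first order operator. Its vector field is a non-zero multiple of $\partial_\eta\mathfrak b_j(\theta,d\varphi)$, and it annihilates $\mathbf 1_\Omega$.

Fix $\theta$ with $\mathfrak b(\theta,\cdot,\cdot)\not\equiv0$. If these vector fields did not span the tangent space at $\theta$, then $\mathfrak b(\theta,\eta,\mu)$ would be invariant under translation of $\eta$ in some direction. That is impossible for a non-zero multiple of $\mu+|\eta|^2$. So $\mathbf 1_\Omega$ is almost everywhere constant near $\theta$.

Up to a null set, $\Omega$ is therefore a union of components of the complement of a proper algebraic subset of $S$. The support $J$ of $\nabla\mathbf 1_\Omega$ is semialgebraic, and $\mathfrak b$ vanishes over $J$.

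Let $p_1,\dots,p_e$ be the irreducible homogeneous polynomials which define the hypersurface components of the Zariski closure of the cone over $J$. For each $i$ there is a smooth piece $J_i\subset J$ of dimension $d-2$ across which $\mathbf 1_\Omega$ jumps, and on which $p_i=0$, $dp_i\ne0$ and $p_l\ne0$ for $l\ne i$. The part of $J$ outside $\{p_1\cdots p_e=0\}$ has codimension at least two in $S$ and disconnects no connected open set. So $\mathbf 1_\Omega$ is constant on each component of $S\cap\{p_1\cdots p_e\ne0\}$.

*Step 3: The total degree is at most two.* The polynomial $\mathbf F$ is homogeneous in $\theta$ and invariant under $\eta\mapsto\eta+t\theta$. It thus vanishes over the cone spanned by $J_i$, so $p_i$ divides it. Let $r_i\ge1$ be the multiplicity, and let $K$ be the degree of $\varpi=\prod_ip_i^{r_i}$.

In the coefficient of $v^j$ in $\mathbf F$, replace $\theta$ by $\theta+t\eta$. This leaves $\theta\wedge\eta$ unchanged, so the result has degree at most $j$ in $t$. It is also divisible by $\varpi(\theta+t\eta)$, which has degree $K$ in $t$. Hence the coefficient vanishes for $j<K$, and
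$$\mathfrak b=\varpi(\theta)\,(\mu+|\eta|^2)^{\lceil K/2\rceil}\,\mathfrak b',$$
with a polynomial $\mathfrak b'$ which does not vanish identically over any $J_i$.

Near a point of $J_i$ use coordinates $(t,y)$ with $t=p_i$, and let $\eta_t$ be the covariable of $t$. By the factorization, $(t^{-r_i}\mathfrak b)|_{t=0}$ has degree at least $K$ in $\eta_t$.

On the other hand, expand $\mathcal D_j$ in powers of $\partial_y$. The $y$-derivatives of $P$ along a line $y=\text{const}$ can be prescribed freely. So by (18), each coefficient is an ordinary differential operator in $t$ which commutes with $\mathbf 1_{\{t>0\}}$. By Lemma A.4, the coefficient of $\eta_t^l$ in $\mathfrak b$ vanishes to order at least $l/2$ at $t=0$.

Hence $K\le2r_i$ for every $i$. Taking the smallest $r_i$ gives $\sum_i\deg p_i\le2$.

If $p=p_1\cdots p_e$ had degree at most one, the even function $\mathbf 1_\Omega$ would be constant. So $p$ is a quadratic form. Each of the sets $S\cap\{\pm p>0\}$ is connected up to the antipodal map. Thus $\Omega$ is one of them, and $p$ is indefinite.

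*Step 4: The converse.* Let $q=\sum_{j=1}^d\theta_j^2/a_j$, at first with distinct $a_j$, and let $a_0=0$. Put $J_{ij}=L_{ij}^2$ for $i,j\ge1$, and $J_{0j}=J_{j0}=M_{jj}$.

On functions of $x$ on the sphere $S^{d+1}\subset\mathbb R^{d+2}$ we have $J_{0j}=L_{j,d+1}^2+L_{j,d+2}^2$. So $J_{ij}+J_{ik}+J_{jk}$ acts as the Casimir operator of a rotation group and commutes with its three summands. Operators with disjoint indices commute as well. These relations imply, as in Gaudin (1976), that the operators
$$D_b=\sum_{0\le i<j\le d}c_{ij}J_{ij},\qquad c_{ij}=\frac{b_i-b_j}{a_i-a_j},\qquad b\in\mathbb R^{d+1},\ b_0=0,$$
commute with each other. They form a space of dimension $d$.

By (20), $\hat D_b$ is a divergence form operator plus a potential. On $\{q=0\}$, its polarized symbol at the normal $\mathbf n=(\theta_j/a_j)_j$ is
$$\sum_{1\le i<j}c_{ij}(\theta\wedge\mathbf n)_{ij}(\theta\wedge\eta)_{ij}-\Big(\sum_j\frac{b_j\theta_j^2}{a_j}\Big)\mathbf n\cdot\eta=-q(\theta)\sum_jb_j\mathbf n_j\eta_j=0 .$$
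So Green's formula on $\Omega$ has no boundary term, and $D_b$ commutes with $N$.

Approximate a general indefinite $q$ by forms of this kind with the same axes. Along a subsequence, the $d$-dimensional spaces of vectors $(c_{ij})$ converge in the Grassmannian. All commutation relations pass to the limit.

It remains to check independence of the symbols. At a point $X\in S^d$ with non-zero coordinates, the symbol of $\sum c_{ij}J_{ij}$ is the quadratic form with matrix $\sum c_{ij}w_{ij}w_{ij}'$, where $w_{ij}=X_ie_j-X_je_i$. The matrices $w_{ij}w_{ij}'$ satisfy the same relations as the $J_{ij}$. So our $d$ matrices commute, also in the limit. They are linearly independent, because their off-diagonal entries are $-c_{ij}X_iX_j$. Hence they span all diagonal forms in some basis of $X^\perp$, and the symbols are algebraically independent. □

### A.4. Proofs for Section 4

*Proof of Proposition 4.1.* The upper bound is Chernoff's inequality. For the lower bound, let $t\ge0$ be the minimizer, and tilt the law of $T=T_\iota$ by $e^{tT}$.

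Under the tilted law, $T$ has mean zero. It is a sum of independent gamma variables with shapes $k_i\ge1/2$ and scales $1/(b_i-t)$, where $b_i$ runs through $a_1,\dots,a_r,z_1,\dots,z_n$. If $s^2$ is its variance, then its fourth moment is at most $15s^4$. So there are absolute constants $c_1,C_1$ such that $(c_1s,C_1s)$ and $(-C_1s,0)$ both have probability at least $c_1$.

The tilted law is self-decomposable, and every such law is unimodal (Yamazato, 1978). Its density is therefore at least $c_1/(C_1s)$ on $(0,c_1s)$. Undoing the tilt gives
$$\mathbb P(T>0)\ge c_2\,\mathbb Ee^{tT}/(1+ts).$$

The numbers $x_i=t/(b_i-t)$ exceed $-1$ and satisfy $\sum k_ix_i=0$. Hence $\sum k_i|x_i|\le2\sum k_i\le2m+d$, and $t^2s^2=\sum k_ix_i^2\le2(2m+d)^2$. This proves the first assertion. For the second, replace $T$ by $-T$. □

*Proof of Corollary 4.2.* Let $e_+$ and $e_-$ be unit eigenvectors for $q_{\max}$ and $q_{\min}$. Then
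$$\{|\theta\cdot e_+|>\cos\eta\}\subset\Omega\subset\{|\theta\cdot e_-|<\sin\eta\}.$$
The Chebyshev polynomial of degree $m$ in the variable $\theta\cdot e_-/\sin\eta$ lies in $\mathcal P_m$. It is bounded by $1$ on $\Omega$ and has norm $e^{\tau m+o(m)}$ on $S$. So the smallest eigenvalue of $\Lambda_m$ is at most $e^{-2\tau m+o(m)}$.

For the reverse bound we use the following result of Slepian (1978). Over forms $p$ of degree $m$ in $(\cos\varphi,\sin\varphi)$, the minimum of $\int_{-\eta}^\eta p^2\big/\int_{-\pi/2}^{\pi/2}p^2$ is $e^{-2\tau m+o(m)}$.

Let $p$ be the restriction of $P\in\mathcal P_m$ to a great circle through $e_+$, and apply this result to $p\sin^d\varphi$. Since $\sup p^2\le\frac{m+1}\pi\int_{-\pi/2}^{\pi/2}p^2$, the factor $\sin^{2d}\varphi$ reduces the latter integral by at most a polynomial factor. Hence
$$\int_{-\eta}^\eta p^2|\sin\varphi|^{d-2}d\varphi\ge e^{-2\tau m-o(m)}\int_{-\pi/2}^{\pi/2}p^2|\sin\varphi|^{d-2}d\varphi .$$
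Integrating over the great circles proves the first assertion.

Fix $\delta\in(0,1)$. The projection estimator on the degrees $m\le M=(1-\delta)\tau^{-1}\log(1/\varepsilon)$ has variance at most $\varepsilon^{2\delta+o(1)}$ and squared bias at most $LM^{-2\beta}$.

Conversely, let $m=\lceil(1+\delta)\tau^{-1}\log(1/\varepsilon)\rceil$, and take the index $\iota$ of this degree with the smallest singular value. Consider the two hypotheses $f_\iota=\pm\sqrt L(m+1)^{-\beta}$, with all other coefficients zero. The total variation distance between the two laws of the data tends to zero, so $r_\varepsilon\ge(1-o(1))L(m+1)^{-2\beta}$. Letting $\delta\to0$ completes the proof. □
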